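# Active Learning via Waiting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of El-Yaniv and Wiener that general (non-homogeneous) linear classifiers are actively learnable at an exponential, target-independent rate under any finite mixture of Gaussians. The proof fixes a point and asks how long it waits before its label can be inferred. A geometric series and a one-dimensional integral then show that, for $K$ Gaussians in $\mathbb{R}^d$, the CAL algorithm requests on average at most $2^{d+1}K(1+\ln m)^d$ of the first $m$ labels. This is stronger than the original bound. We also recover the reduction of active learning to perfect selective classification, and show that rotating the axes lowers the exponent to $d/2+1$.

**Keywords:** active learning, selective sampling, selective classification, label complexity, linear classifiers, mixture of Gaussians

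## 1. Introduction and Related Work

In *stream-based active learning* a learner watches a sequence of unlabeled instances and pays only for the labels it asks to see. When the labels are noise free, the natural strategy is the CAL algorithm of Cohn et al. (1994), which asks for a label exactly when the earlier labels fail to determine it. For non-homogeneous linear classifiers, the savings depend on the distribution. Under the uniform distribution on a circle, no learner achieves an exponential speedup uniformly over targets (Dasgupta, 2005).

El-Yaniv and Wiener (2012) showed that Gaussian data behave much better. Their main result (Theorem 16 there) concerns an arbitrary linear target and a mixture of a fixed number of Gaussians in $\mathbb{R}^d$. It states that, with probability at least $1-\delta$, CAL requests
$$O\left(\frac{(\log m)^{d^2+1}}{\delta^{(d+3)/2}}\right) \tag{1}$$
of the first $m$ labels, so that $\mathrm{poly}(1/\delta)\cdot\mathrm{polylog}(1/\varepsilon)$ labels suffice for error $\varepsilon$. They obtained it by reducing active learning to *perfect selective classification* in a way that preserves fast rates (Theorem 9 there), and then importing a coverage bound from El-Yaniv and Wiener (2010). That bound rests on the size of a version space compression set, the VC dimension of a class of agreement regions, and a theorem of Bentley et al. (1978) on the maxima of random vectors.

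Wiener et al. (2015) simplified this argument by replacing the VC calculation with a sample compression bound, and brought the exponent down to about $d$. Hanneke (2016) and Hanneke and Kontorovich (2021) sharpened the compression step. Réveillard et al. (2025) proved an $O(\log^d m)$ bound on the expected number of requests of a convex hull variant of CAL. Their result assumes a density bounded above and below on a cube or a sphere, and relies on the random polytope asymptotics of Bárány and Buchta (1993).

These analyses first estimate how much of the space is undetermined at a given time, and then sum over time. We sum over time first, at a fixed point. The sum is a geometric series, and its value is bounded by a product of one-dimensional factors. We keep two ideas from the earlier work: surrounding a point by orthants (Bentley et al., 1978), and slicing each Gaussian along the target hyperplane (El-Yaniv and Wiener, 2010). No result of these papers is assumed.

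In Section 3 we turn bounds in expectation into label complexity bounds and deduce the reduction. In Section 4 we prove the main theorem. The entire proof of (1) consists of identity (2), Lemmas 6 and 7, and one paragraph in the proof of Theorem 8. Section 5 improves the exponent, and Section 6 compares the argument with existing ones.

## 2. Active Learning, Selective Classification and Waiting Times

Let $\mathcal{H}$ be a class of $\{\pm1\}$-valued classifiers. The instances $X_1,X_2,\ldots$ are drawn i.i.d. from a distribution $P$ and labeled by a target $h^*\in\mathcal{H}$. We write $S_n$ for the first $n$ labeled examples and $R(h)\triangleq P\{h\neq h^*\}$ for the error of $h$. For general classes we make the customary measurability assumptions.

**Definition 1 (Version space and disagreement set, Mitchell, 1977; Hanneke, 2007)** *The* version space *$VS_n$ consists of the hypotheses consistent with $S_n$. The* disagreement set *$DIS_n$ consists of the points on which two members of $VS_n$ differ. Its mass is $\Delta_n\triangleq P(DIS_n)$.*

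Discarding examples can only enlarge the disagreement set. Since $h^*\in VS_n$, every $h\in VS_n$ satisfies $R(h)\le\Delta_n$.

### 2.1 The CAL Algorithm and the Consistent Selective Strategy

CAL requests the label of $X_{n+1}$ iff $X_{n+1}\in DIS_n$. It can infer all other labels, so it always knows the version space. When stopped after $m$ instances it outputs any member of $VS_m$, and we denote by $k_m$ the number of requests it has made. The pair $(\mathcal{H},P)$ is *actively learnable at exponential rate* if, for each $\delta$, error $\varepsilon$ can be reached with probability at least $1-\delta$ using $\mathrm{polylog}(1/\varepsilon)$ labels.

The *consistent selective strategy* (CSS) of El-Yaniv and Wiener (2010) abstains on $DIS_n$ and predicts the unanimous label elsewhere. Its rejection rate is therefore $\Delta_n$. This rate is *fast* if there are constants $A,c\ge1$ such that
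$$\Pr\left\{\Delta_n>\frac{A\ln^c(en/\delta)}{n}\right\}\le\delta\qquad\text{for all } n\ge1,\ 0<\delta\le1.$$

### 2.2 Waiting Times

**Definition 2 (Waiting time)** *For $m\ge1$, the* waiting time *of a point $x$ is the expected number of rounds, out of the first $m$, that it spends in the disagreement set:*
$$T_m(x)\triangleq\sum_{n=0}^{m-1}\Pr\{x\in DIS_n\}.$$

Since $X_{n+1}$ is independent of $S_n$, Fubini's theorem gives
$$\mathbf{E}\,k_m=\sum_{n=0}^{m-1}\mathbf{E}\,\Delta_n=\int T_m\,dP. \tag{2}$$

## 3. From Expectation Bound to Label Complexity Bound

In this section we show that it is enough to control $\mathbf{E}\,k_m$. We use the standard device of amplifying confidence by independent restarts, which applies because forgetting examples never helps CAL.

**Lemma 3** *Suppose that $\mathbf{E}\,k_m\le\mu$, where $\mu>0$. Then, for every integer $j\ge1$,*
$$\Pr\{k_m\ge j\lceil e\mu\rceil\}\le e^{-j}\qquad\text{and}\qquad\Pr\{\Delta_{jm}>e\mu/m\}\le e^{-j}.$$

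**Proof** Let $a=\lceil e\mu\rceil$. By Markov's inequality, $\Pr\{k_m\ge a\}\le1/e$. Condition on request number $ja$ being made at time $t\le m$, an event determined by $S_t$, and run a fresh copy of CAL on $X_{t+1},\ldots,X_{t+m}$. The copy is independent of $S_t$, and it requests every label that the original requests in these rounds. Hence
$$\Pr\{k_m\ge(j+1)a\}\le e^{-1}\Pr\{k_m\ge ja\},$$
and the first inequality follows by induction.

Since $\Delta_n$ is non-increasing, (2) gives $\mathbf{E}\,\Delta_m\le\mu/m$. Cut $S_{jm}$ into $j$ independent blocks of length $m$. The disagreement set of each block contains $DIS_{jm}$, and its mass exceeds $e\mu/m$ with probability at most $1/e$. This gives the second inequality. ■

**Corollary 4** *Suppose that $\mathbf{E}\,k_m\le A(1+\ln m)^c$ for all $m\ge1$, where $A,c\ge1$. Let $\varepsilon,\delta\in(0,1)$ and $j=\lceil\ln(2/\delta)\rceil$. There is an $m=m(A,c,\varepsilon,\delta)$ such that, with probability at least $1-\delta$, CAL stopped after $m$ instances has error at most $\varepsilon$ and*
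$$k_m=O\big(j\ln^c(ej/\varepsilon)\big).$$
*The implied constant depends only on $A$ and $c$.*

**Proof** Let $n$ be the least positive integer with $eA(1+\ln n)^c\le\varepsilon n$, and let $m=jn$. Since $(1+\ln n)^c=O(\sqrt n)$, we have $n=O(\varepsilon^{-2})$. By Lemma 3, each of the inequalities $\Delta_{jn}\le\varepsilon$ and $k_m\le j\lceil eA(1+\ln m)^c\rceil$ fails with probability at most $\delta/2$. ■

**Theorem 5 (Reduction)** *If CSS has a fast rejection rate, then $(\mathcal{H},P)$ is actively learnable by CAL at exponential rate.*

**Proof** Taking $\delta=1/m$ in the definition of a fast rate gives $\mathbf{E}\,\Delta_n\le A\ln^c(em^2)/n+1/m$ for $1\le n<m$. By (2), $\mathbf{E}\,k_m\le2+2^cA(1+\ln m)^{c+1}$, and Corollary 4 applies. ■

This is Theorem 9 of El-Yaniv and Wiener (2012), without its assumption of finite VC dimension.

## 4. Waiting Time Bounding Technique and Its Applications

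From now on $\mathcal{H}$ is the class of linear classifiers $h=\mathrm{sign}(f)$, where $f$ is an affine function on $\mathbb{R}^d$. Either convention for $\mathrm{sign}(0)\in\{\pm1\}$ may be used. This class is the same in every affine coordinate system, so we are free to choose coordinates.

For $s\in\{\pm1\}^d$, the *orthant* at $x$ in direction $s$ is
$$O_s(x)\triangleq\{z:\ s_iz_i\ge s_ix_i\text{ for all }i\}.$$
Let $p_s(x)\triangleq P\{z\in O_s(x):h^*(z)=h^*(x)\}$. We set $1/0=\infty$.

**Lemma 6** *For every point $x$, in every affine coordinate system,*
$$T_m(x)\le\sum_s\min\left\{m,\frac1{p_s(x)}\right\}.$$

**Proof** If $x\in DIS_n$, then some $h=\mathrm{sign}(f)\in VS_n$ has $h(x)\ne h^*(x)$. Since $f$ is affine, there is an orthant at $x$ on which $f\ge f(x)$, and on the opposite orthant $f\le f(x)$. On one of the two, $h$ is identically $h(x)$. As $h$ is consistent with $S_n$, that orthant contains no example labeled $h^*(x)$. Therefore,
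$$\Pr\{x\in DIS_n\}\le\sum_s(1-p_s(x))^n.$$
Now sum over $n$, using $\sum_{n=0}^{m-1}(1-p)^n\le\min\{m,1/p\}$. ■

**Lemma 7** *Let $Q$ be a distribution such that $P\ge wQ$ for some $w\in(0,1]$. Suppose that $h^*$ is constant $Q$-almost surely, and that $Q$ has independent coordinates in some affine coordinate system. Then*
$$w\int T_m\,dQ\le2^d(1+\ln m)^d.$$

**Proof** Work in those coordinates, and let $u_{s,i}(t)\triangleq Q\{z:s_iz_i\ge s_it\}$. For $Q$-almost every $x$ we have $p_s(x)\ge w\prod_iu_{s,i}(x_i)$, so Lemma 6 gives
$$w\,T_m(x)\ \le\ \sum_s\min\left\{m,\prod_{i=1}^d\frac1{u_{s,i}(x_i)}\right\}\ \le\ \sum_s\prod_{i=1}^d\min\left\{m,\frac1{u_{s,i}(x_i)}\right\}. \tag{3}$$
The second inequality holds because $m$ and all the numbers $1/u_{s,i}(x_i)$ are at least one.

When $x$ is drawn from $Q$, the $d$ factors of each product are independent. Moreover, $U=u_{s,i}(x_i)$ satisfies $\Pr\{U\le v\}\le v$, because $\{t:u_{s,i}(t)\le v\}$ is a nested union of half-lines, each of mass at most $v$. Each factor therefore has mean
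$$\int_0^m\Pr\{1/U>t\}\,dt\le\int_0^m\min\{1,1/t\}\,dt=1+\ln m. \tag{4}$$
Summing over the $2^d$ directions $s$ finishes the proof. ■

### 4.1 Example

Consider thresholds ($d=1$) under an arbitrary distribution $P$. Then $P$ is a mixture of its (at most two) class-conditional distributions, and the independence requirement is vacuous. Identity (2) and Lemma 7 give $\mathbf{E}\,k_m\le4(1+\ln m)$.

### 4.2 Linear Classifiers Under Gaussian Mixtures

The same reasoning works for Gaussians in any dimension, since cutting a Gaussian along a hyperplane leaves two product distributions.

**Theorem 8 (Main theorem)** *Let $P$ be a mixture of $K$ Gaussians in $\mathbb{R}^d$, with arbitrary weights, means and (possibly singular) covariance matrices. For every linear target $h^*$ and every $m\ge1$,*
$$\mathbf{E}\,k_m\le\mu_m\triangleq2^{d+1}K(1+\ln m)^d.$$
*Consequently, for $\varepsilon,\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

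*(i) $k_m\le\mu_m/\delta$;*

*(ii) $k_m\le\lceil e\mu_m\rceil\,\lceil\ln(1/\delta)\rceil$;*

*(iii) CAL, stopped at a time depending only on $d,K,\varepsilon,\delta$, has error at most $\varepsilon$ and has requested $O\big(j\ln^d(ej/\varepsilon)\big)$ labels. Here $j=\lceil\ln(2/\delta)\rceil$, and the implied constant depends only on $d$ and $K$.*

**Proof** Condition each Gaussian on each label to which it gives positive probability. This expresses $P$ as a sum of at most $2K$ terms $wQ$, with $h^*$ constant $Q$-almost surely. Fix one term, and choose affine coordinates in which its Gaussian is the law of $(Z_1,\ldots,Z_r,0,\ldots,0)$, where the $Z_i$ are independent standard normals. Rotate the first $r$ axes so that, on the support of this Gaussian, $h^*$ depends only on the first coordinate. Conditioning on the label then affects only that coordinate, so $Q$ has independent coordinates. By Lemma 7, each term contributes at most $2^d(1+\ln m)^d$ to $\int T_m\,dP$, which equals $\mathbf{E}\,k_m$ by (2).

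Statements (i), (ii) and (iii) follow from Markov's inequality, Lemma 3 and Corollary 4, respectively. ■

Since $d\le d^2+1$ and $1\le(d+3)/2$, statement (i) already implies (1). Statement (iii) implies the accompanying $\mathrm{poly}(1/\delta)\cdot\mathrm{polylog}(1/\varepsilon)$ bound. Statements (i) and (ii) hold for every $m$, so they apply equally to a learner that does not know $K$ and stops, as in the original paper, at the distribution-free sample size of passive learning.

## 5. Approaching the Lower Bound on Label Complexity

El-Yaniv and Wiener (2012, Theorem 21) show that, under a single Gaussian, CAL may request $\Omega((\log m)^{(d-1)/2})$ labels. Our argument comes within an additive constant of this exponent once we notice that Lemma 6 permits different axes at different points. Orthants adapted to the point are a familiar tool for random polytopes (Bárány and Larman, 1988; Dwyer, 1991), but we are not aware of the following bound for CAL. It is not needed for Theorem 8.

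**Theorem 9** *In the setting of Theorem 8, $\mathbf{E}\,k_m\le C_dK(1+\ln m)^{d/2+1}$, where $C_d$ depends only on $d$.*

**Proof** Fix a term $wQ$ and its coordinates as in the proof of Theorem 8. If $r\le1$, all factors in (3) but the first equal one, and the term contributes at most $2^d(1+\ln m)$.

Otherwise let $q=r-1\ge1$, and write points of the support as $x=(x_1,y,0,\ldots,0)$ with $y\in\mathbb{R}^q$. Let $\varphi$ and $\psi$ be the density and the upper tail probability of a standard normal variable. Given $x$, apply (3) after an orthogonal change of the $y$-coordinates that takes $y$ to $(|y|,0,\ldots,0)$. This change preserves $Q$. The first factor is unaffected, the second is at most $\min\{m,1/\psi(|y|)\}$, and each of the others is at most $2$. By (4) and independence,
$$w\int T_m\,dQ\le4^d(1+\ln m)\;\mathbf{E}\min\{m,1/\psi(|Y|)\},\qquad Y\sim N(0,I_q).$$

For $\rho\ge0$, integrating $\varphi$ over $[\rho,\rho+1/(1+\rho)]$ gives $\psi(\rho)\ge\varphi(\rho)/(e(1+\rho))$. The density of $Y$ at $y$ is at most $\varphi(|y|)$. Also, for $L=2\sqrt{\ln m}$, Markov's inequality gives $m\Pr\{|Y|>L\}\le\mathbf{E}\,e^{|Y|^2/4}=2^{q/2}$. Hence
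$$\mathbf{E}\min\{m,1/\psi(|Y|)\}\le2^{q/2}+\int_{|y|\le L}e(1+|y|)\,dy\le2^{q/2}+e(1+L)(2L)^q.$$
Since $q+1\le d$, this is $O((1+\ln m)^{d/2})$. Sum over the at most $2K$ terms. ■

## 6. Relation to Existing Proofs

The published proofs of (1) pass through a high probability coverage bound and a Bernstein-type inequality, such as Theorem 7 of El-Yaniv and Wiener (2012). We bypass these intermediate results and do not reprove them.

A fairer benchmark is the shortest argument we can assemble from the literature, which also works in expectation. After slicing the Gaussians, it takes the following steps.

1. Bound $\mathbf{E}\,\Delta_{n-1}$ by $1/n$ times the expected compression set size of $S_n$, using a leave-one-out argument (see Wiener et al., 2015, Section 3).
2. Bound the compression set size by the number of convex hull vertices of the samples from the slices.
3. Bound the number of vertices by the number of coordinatewise maxima in the $2^d$ directions.
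4. Condition on the sizes of these samples, and apply the theorem of Bentley et al. (1978) that $n$ random vectors with independent continuous coordinates have $O(\log^{d-1}n)$ maxima on average. Its proof uses a recurrence in both $n$ and $d$.
5. Sum the resulting rates over $n$.

Lemma 6 takes the place of steps 1–3 and 5, with no compression sets, convex hulls or exchangeability argument. Step 4, which carries the quantitative content, is replaced by the factorization (3) and the integral (4). The mixture weight cancels in (3), so there is no conditioning on sample sizes either.

The saving comes from the order of summation. The probability $(1-u_1\cdots u_d)^n$ that an orthant is empty at time $n$ does not factor over the coordinates, but its sum over all $n$, namely $1/(u_1\cdots u_d)$, does. In effect we count multivariate *records*, whose order $\log^dm$ is classical (see Hwang and Tsai, 2010), without first counting maxima.

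## 7. Concluding Remarks

The proof of Theorem 8 uses a single property of the Gaussian distribution: whatever the target, each class is a product distribution in suitable coordinates. It requires no tail estimate and no lower bound on the mass of a class or a component. A rare class makes its points wait longer, but it supplies proportionally fewer of them. This explains why the bound is independent of the target.

The compression approach remains more general, as it provides data-dependent guarantees for arbitrary hypothesis classes. For linear classifiers under Gaussian mixtures, Theorem 9 and the lower bound quoted in Section 5 place the exponent of $\log m$ for CAL between $(d-1)/2$ and $d/2+1$. We do not determine its exact value.
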